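\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Minimax Rate of Bucketed Online Calibration:\\ Means, Moments, and Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner predicts $d$ statistics of an adversarially generated label: its mean, several raw moments, class probabilities, or (under density bounds) the endpoints of a prediction interval. Its predictions are sorted into $n$ buckets per coordinate, and it pays the sum over buckets of the absolute bias. The standard bound on this \emph{binned calibration error} after $T$ rounds is $\sqrt{n^dT}$, which is also what a forecaster pays for knowing the truth and reporting it.

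We determine the minimax rate in every dimension. Up to factors of $\log^2 n$, and for all $T$ above a polynomial in $n$, it is
\[ n^{d/2-1/4}\sqrt T. \]
For binary outcomes the rate is therefore $n^{1/4}\sqrt T$. Calibration on groups that cut the feature space into $M$ cells costs a further factor of $\sqrt M$, and this factor is necessary, with only $M$ groups, up to $M=n^{1/25}$.

The upper bound uses the expected maximum of a random walk added to a profile of heights as a potential function. The lower bound moves the label distribution along a self-repelling walk.
\end{abstract}

\section{Introduction}

Suppose that a service issues a forecast whenever a customer arrives: a probability of default, say, or an interval for a delivery time. An auditor later sorts the forecasts into buckets, compares forecasts with outcomes inside each bucket, and adds up the discrepancies. The total is the binned calibration error, the usual empirical measure of calibration \cite{NCH,Guo}. An auditor interested in \emph{multicalibration} \cite{HKRR} repeats the calculation within each of a collection of groups. How well can the service do, if it may assume nothing about how the data evolve?

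Gupta, Jung, Noarov, Pai and Roth \cite{GJNPR} showed that bucketed guarantees for means, moments and intervals are possible against an adversary. Their theorems control the largest discrepancy. For the sum of the discrepancies, with $d$ predicted statistics and $n$ buckets for each, the best general bound is $\tilde O(\sqrt{n^dT})$ \cite{FV,NRRX}. The evidence on whether this is optimal points in two directions.

\paragraph{Honest Forecasts:} A forecaster who knows each label distribution and reports its statistics still suffers sampling noise. If the rounds are spread evenly, each of the $n^d$ buckets has a discrepancy of about $\sqrt{T/n^d}$, for a total of $\sqrt{n^dT}$.

\paragraph{Strategic Forecasts:} A forecaster can also use later rounds to cancel earlier noise. For unbucketed binary calibration this gives a polynomial gain \cite{DDFGKO}. The size of the gain has been hard to pin down, because it is governed by a combinatorial game whose published upper and lower bounds do not meet \cite{QV,DDFGKO,Noarov}.

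\paragraph{} We show that in the bucketed model the gain can be computed. It is a factor of $n^{1/4}$, in every dimension.

\subsection{Our Results and Techniques}

Let $\cV(\cG,n,T)$ be the minimax expected binned error on the worst group in $\cG$. An \emph{atom} of $\cG$ is a nonempty cell of its Venn diagram. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}\label{thm:main}
Fix a nondegenerate $d$-dimensional prediction task (Definition~\ref{def:task}). There are constants $c,C,n_0>0$ such that for all $n\ge n_0$, all $T\ge n^{3d+3}$ and all powers of two $M\le n^{1/25}$,
\[
\frac{c}{\log^2 n}\,\sqrt M\,n^{d/2-1/4}\sqrt T
\;\le\;\sup_{\cG\text{ with at most $M$ atoms}}\cV(\cG,n,T)\;\le\;
C\log^2 n\;\sqrt M\,n^{d/2-1/4}\sqrt T .
\]
The upper bound holds against adaptive adversaries. The lower bound uses an oblivious adversary and $M$ groups.
\end{theorem}

The case $M=1$ is ordinary calibration. It gives the rate $n^{1/4}\sqrt T$ for a mean or a quantile. It gives $n^{3/4}\sqrt T$ for a mean together with a second moment, for three class probabilities, and for an equal-tailed prediction interval. The dependence on the groups differs from that of the largest discrepancy, which grows as $\sqrt{\log|\cG|}$ \cite{GJNPR}. The optimal \emph{total} discrepancy can grow as $\sqrt{|\cG|}$ over a polynomial range of $|\cG|$.

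\paragraph{The Upper Bound} By predicting slightly low or slightly high, the learner chooses the sign of the bias that it creates. A positive bias can be cancelled if the truth later moves to its left, and a negative bias if the truth moves to its right. The difficulty is to choose the signs.

We keep a height at every location and add a random walk to the heights. Positive biases are charged to the record increments of the sum read from left to right, and negative biases to its record increments read from right to left. Both totals are bounded by the expected maximum. A location is the maximum exactly when it is a record from both sides, and these two events are \emph{independent}. So raising a height creates much more room for bias than it adds to the maximum. The initial expected maximum grows as $\sqrt n$, and this is the source of the exponent $1/4$.

\paragraph{The Lower Bound} The adversary needs a process that, at many times, has a fair chance of leaving to the right forever and also of leaving to the left forever. For the self-repelling walk of T\'oth and Werner \cite{TW}, these two chances are independent in stationarity, and each has mean at least of order $n^{-1/2}$ over a run of $n^{3/2}$ steps. Their products therefore sum to order $\sqrt n$, which matches the upper bound.

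\paragraph{Scope} Our moments are raw moments, whereas \cite{GJNPR} predict central ones. Our interval results need label densities bounded above and below. We study rates and do not analyze running time. We have not optimized the conditions on $T$ and $M$, and we do not determine the unbucketed exponent.

\subsection{Additional Related Work}

Foster and Vohra \cite{FV} introduced adversarial calibration. Qiao and Valiant \cite{QV} introduced the sign preservation game to prove lower bounds for unbucketed binary calibration. Dagan et al.\ \cite{DDFGKO} used a variant of it to beat the classical $T^{2/3}$ upper bound, and improvements followed in \cite{Zhang,DF,Chen,Zou}. Noarov \cite{Noarov} characterized the unbucketed exponent by a weighted game and placed it between $0.58008$ and $0.60791$. We know of no earlier determination of the bucketed rate in any dimension.

Our learner owes its architecture to this line of work. Cancelling old bias before placing new bias, at several scales, is from \cite{DDFGKO,DF}. Counters of observed residuals, with forecasts placed outside their cells, are from Chen \cite{Chen}. Surrogate conditional means appear in Zhang \cite{Zhang}; ours come from the per-round minimax method of \cite{GJNPR,NRRX}. The expected perturbed maximum is a standard potential in online learning \cite{KV,ALST}, and splitting a walk at its maximum goes back to Sparre Andersen \cite{SA}. What we add is their use for choosing signs (Lemma~\ref{lem:label}), and the extension to $d$ dimensions.

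The product of the two survival probabilities is central to Noarov's game. His explicit lower bound also rests on estimates for random walks that stay apart, so our Lemma~\ref{lem:walk} should be regarded as a close relative of it. Parity groups were used by Collina et al.\ \cite{CLNR} to show that unbucketed multicalibration has rate $\tilde\Theta(T^{2/3})$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$, and we identify the signs $\pm$ with $\pm1$. Constants $c,C$, and those hidden in $O(\cdot)$, depend only on the prediction task, including $d$.

\subsection{Types of Predictions}

As in \cite{NR}, a statistic is described by a residual whose expectation vanishes at the correct prediction.

\begin{definition}[Prediction Task]\label{def:task}
A $d$-dimensional task consists of a label space $\cY$, a convex set $\cQ$ of distributions on $\cY$, residuals $z_1,\dots,z_d:[0,1]\times\cY\to[-1,1]$, and a constant $K\ge1$, such that:
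\begin{enumerate}[label=(R\arabic*)]
\item $z_i(0,y)\ge0\ge z_i(1,y)$ for all $i$ and $y$.
\item Every $Q\in\cQ$ has a \emph{target} $e\in[0,1]^d$ such that $\E_Q z_i(p,y)$ lies between $(e_i-p)/K$ and $K(e_i-p)$ for all $i$ and $p$.
\end{enumerate}
The task is \emph{nondegenerate} if in addition:
\begin{enumerate}[label=(R3)]
\item There are a box $I_1\times\dots\times I_d$ with nonempty interior and a constant $v>0$ such that each $e$ in the box is the target of some $Q_e\in\cQ$ with $\E_{Q_e}[z_1(p,y)z_1(e_1,y)]\ge v$ for all $p\in I_1$.
\end{enumerate}
\end{definition}

Only the lower bound uses (R3).

\paragraph{Means, Moments, and Class Probabilities} Given $\phi:\cY\to[0,1]^d$, let $z_i(p,y)=\phi_i(y)-p$ and allow all distributions. Then (R1) and (R2) hold with $K=1$. Condition (R3) holds if $\phi(\cY)$ contains $d+1$ affinely independent points: take a closed box in the interior of their hull, and support $Q_e$ on them. This covers binary outcomes, $d+1$ classes, and $\phi(y)=(y,y^2,\dots,y^d)$ on $[0,1]$.

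\paragraph{Prediction Intervals} Let $\cY=(0,1]$, fix $0<q_1<\dots<q_d<1$ and $K>1$, and let $z_i(p,y)=q_i-\ind[y\le p]$. Let $\cQ$ contain the distributions with density in $[1/K,K]$. The target is the vector of quantiles. Piecewise constant densities give (R3) on a small box around $(q_1,\dots,q_d)$. The case $d=1$ is a threshold on a conformity score, as in \cite{Bastani}. The case $d=2$ is an interval whose two tails are both calibrated.

\subsection{Online Prediction}

Fix a feature space $\cX$ and groups $\cG\subseteq 2^\cX$ with at most $M$ atoms. In round $t\in[T]$ the adversary, knowing the past, chooses $x_t\in\cX$ and $Q_t\in\cQ$. The learner sees $x_t$ and draws a prediction $p_t\in[0,1]^d$. Then $y_t\sim Q_t$ is drawn independently and revealed. An \emph{oblivious} adversary fixes all the pairs $(x_t,Q_t)$ in advance.

Split $[0,1]$ into the intervals $[\frac{j-1}n,\frac jn)$, closing the last one. A \emph{bucket} is a product of $d$ such intervals.

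\begin{definition}[Binned Error]
For $G\subseteq\cX$ and a bucket $b$, define $V^{G,b}\in\mathbb R^d$ and the error by
\[
V^{G,b}_i=\sum_{t=1}^T\ind[x_t\in G,\ p_t\in b]\,z_i(p_{t,i},y_t),
\qquad
\Err=\max_{G\in\cG}\sum_b\|V^{G,b}\|_1 .
\]
The value $\cV(\cG,n,T)$ is the infimum over learners of the supremum over adversaries of $\E[\Err]$.
\end{definition}

For a single mean, $V^{G,b}$ is exactly the quantity bounded in \cite{GJNPR}. Predictions are not rounded to bucket centers, so there is no discretization term $T/n$.

\section{An Optimal Online Learner}\label{sec:upper}

Throughout the rest of the paper, let $\Gamma=\sqrt{Mn^{d-1/2}\,T}$.

\begin{theorem}\label{thm:upper}
Suppose that $n\ge17$ and $T\ge Mn^{d+7/2}$, or that $d=1$, $n\ge2$ and $T\ge4Mn^{3/2}$. Then some learner guarantees $\E[\Err]=O(\Gamma\log^2(Mn))$ against every adversary.
\end{theorem}

\subsection{An Outline of Our Approach}
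\begin{enumerate}
\item We solve a deterministic problem on a line. A \emph{labeler} answers each request with a sign, or passes. It keeps the surviving signs and passes few.
\item We replace the unknown target by a random \emph{hint} that is statistically as good on every interval of time.
\item We turn hints into predictions. The learner cancels an old bias when it can. Otherwise it offsets each coordinate of the hint in the direction chosen by a labeler. A pass sends it to a smaller offset. Smaller offsets leave more noise of uncontrolled sign, and the pass pays for that noise.
\end{enumerate}

\subsection{Choosing Signs}

A labeler receives requests at sites in $[m]$, one at a time, and answers each with $+$, $-$ or \emph{pass}. A request is \emph{$+$-final} if no later request is at a smaller site. It is \emph{$-$-final} if no later request is at a larger site.

\begin{lemma}\label{lem:label}
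For all $B>0$ and $\lambda\in(0,1)$ there is a deterministic labeler such that, after any $s$ requests and for each sign $\sigma$,
\[
\#\{\text{$\sigma$-final requests answered }\sigma\}
+B\cdot\#\{\text{sites with a $\sigma$-final pass}\}
\;\le\;\frac{8B\sqrt m}{\lambda}+4\lambda s .
\]
\end{lemma}

\begin{proof}
Let $\beta=B/\lambda$, and let $\xi_1,\dots,\xi_{m+1}$ be independent with density $e^{-|u|/\beta}/(2\beta)$. The labeler keeps heights $h_0,\dots,h_{m+1}$, initially zero; $h_0$ and $h_{m+1}$ never change. Put $Y_r=h_r+\xi_1+\dots+\xi_r$ and $\Phi=\E\max_{0\le r\le m+1}Y_r$. For $r\in[m]$ let
\[
\Delta_r^+=Y_r-\max_{j<r}Y_j,\qquad \Delta_r^-=Y_r-\max_{j>r}Y_j,\qquad
F_r^\pm=\E(\Delta_r^\pm)_+,\qquad \pi_r^\pm=\Pr[\Delta_r^\pm>0].
\]
We use three facts.
\begin{enumerate}[label=(\alph*)]
\item $\sum_rF_r^\pm\le\Phi$. Indeed, record increments telescope, and $\E Y_0=\E Y_{m+1}=0$.
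\item $\partial F_r^\pm/\partial h_r=\pi_r^\pm$ and $\partial\Phi/\partial h_r=\pi_r^+\pi_r^-$. The latter derivative is $\Pr[\Delta_r^+>0,\Delta_r^->0]$. It factors because $\Delta_r^+$ depends only on $\xi_1,\dots,\xi_r$, and $\Delta_r^-$ only on $\xi_{r+1},\dots,\xi_{m+1}$.
\item $F_r^\pm\ge\beta\pi_r^\pm$. The variable $\Delta_r^+$ is $\xi_r$ plus an independent variable, and $\Delta_r^-$ is $-\xi_{r+1}$ plus an independent variable. Hence $\Pr[\Delta_r^\pm>u]\ge e^{-u/\beta}\pi_r^\pm$ for $u\ge0$, and we integrate over $u$.
\end{enumerate}

On a request at $r$, raise $h_r$ continuously until the first of the following occurs, possibly at once. If $\min(\pi_r^+,\pi_r^-)\ge\lambda$, pass. If $F_r^\sigma$ has grown by $1$ for some sign $\sigma$, answer $\sigma$.

During the raise, $\pi_r^+\pi_r^-\le\lambda(\pi_r^++\pi_r^-)$. By (b), each request therefore increases $\Phi$ by at most $2\lambda$. Initially $\Phi\le2\sqrt{2\beta^2(m+1)}\le4\beta\sqrt m$ by Doob's inequality. So at the end $\Phi\le4\beta\sqrt m+2\lambda s$.

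The quantity $F_r^+$ depends only on $h_0,\dots,h_r$ and is nondecreasing in $h_r$. Thus it never decreases from the first $+$-final request at $r$ onward. Its final value is at least the number of $+$-final requests at $r$ that were answered $+$. By (c), it is also at least $\beta\lambda=B$ if some $+$-final request at $r$ was passed. By (a), the left side of the claim is at most $2\Phi$. The sign $-$ is symmetric.
\end{proof}

\subsection{An Existential Derivation of the Hints}

Let $\cE$ be a finite set of hints. Consider $D$ \emph{tests}, where test $k$ has a rate $0<\epsilon_k\le\bar\epsilon\le1/2$. In each round, the history and the features determine for every hint $e$ which tests are active. They also determine values $X_k(e,y)\in[-1,1]$, which are zero for inactive tests.

\begin{lemma}\label{lem:hint}
Suppose that in every round, for every $Q\in\cQ$, some $e\in\cE$ has $\E_QX_k(e,y)\le1/T$ for all $k$. Then the learner can draw hints so that, for every test $k$ and every interval $I$ of rounds,
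\[
\sum_{t\in I}X_{k,t}\le\epsilon_k\cdot\#\{t\in I:k\text{ is active}\}+\Lambda/\epsilon_k ,
\]
where $\Lambda\ge0$ is a random variable with $\Pr[\Lambda\ge u]\le6D(1+T\bar\epsilon^2)e^{-u}$ for all $u$.
\end{lemma}

\begin{proof}
Start with $Z_k=0$. When test $k$ is active, update $Z_k\leftarrow(Z_k+\epsilon_kX_k-\epsilon_k^2)_+$. The displayed inequality holds with $\Lambda$ equal to the largest value ever taken by any $Z_k$.

Let $f(u)=e^u-u$ and $L=\sum_kf(Z_k)$. The function $f$ is minimized at $0$, and $f(u)\ge e^u/2$. Since $e^{\epsilon X-\epsilon^2}\le1+\epsilon X$, one round increases $L$ by at most
\[
\sum_kc_kX_k(e,y)+D\bar\epsilon^2,\qquad\text{where } c_k=\epsilon_k(e^{Z_k}-1)\ge0\text{ and }\sum_kc_k\le L .
\]
Against each $Q$, some hint makes the expectation of the sum at most $L/T$. Since $\cE$ is finite and $\cQ$ is convex, the minimax theorem gives one distribution on hints that does so against all $Q$. The learner draws from it.

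Then $(1+1/T)^{-t}\big(L_t+(T-t)D\bar\epsilon^2\big)$ is a nonnegative supermartingale starting at $D(1+T\bar\epsilon^2)$. The tail bound follows from Ville's inequality and $e^\Lambda\le2\max_tL_t$.
\end{proof}

\subsection{The Algorithm and Its Multivalidity Bounds}

It is convenient to allow predictions in $[-1,2]^d$. Add the intervals $[-1,0)$ and $(1,2]$ to each axis. Set $z_i(p,y)=z_i(0,y)-p$ for $p<0$, and $z_i(p,y)=z_i(1,y)-(p-1)$ for $p>1$. Then $|z_i|\le2$ and (R2) still holds. By (R1), clipping predictions to $[0,1]^d$ does not increase the absolute value of any coordinate of any bucket's total, and merging buckets does not increase the error. So it suffices to bound the error before clipping.

\paragraph{Levels and Sites} Let $\alpha=\Gamma/T$ and $\ell_0=\alpha\sqrt n\le1/2$. Note that
\begin{equation}\label{eq:params}
\alpha T=\frac{Mn^{d-1/2}}{\alpha}=\frac{Mn^d}{\ell_0}=\Gamma .
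\end{equation}
The \emph{levels} are $\ell_0,\ell_0/2,\ell_0/4,\dots$, ending with the first one that is at most $\alpha$. There are $O(\log n)$ of them. The \emph{sites} of level $\ell$ are the intervals $[rw_\ell,(r+1)w_\ell)$ that meet $[0,1]$, where $w_\ell=\max(\ell,1/n)$.

\paragraph{Lines and Labelers} If $d\ge2$, then $\alpha\le n^{-2}$ and so $\ell_0<1/(4n)$. In this case cut each axis into \emph{zones}. The points within $2\ell_0$ of a multiple $j/n$ form a boundary zone, and each remaining interval is an interior zone.

In a round with hint $e$, the \emph{line} of coordinate $i$ consists of $i$, the atom of $x_t$, and the zones of $e_j$ for all $j\ne i$. There are $O(Mn^{d-1})$ lines. For each line, each level $\ell$ except the last, and each residue of the site index modulo $5$, we run the labeler of Lemma~\ref{lem:label} with $B=\ell^{-2}$ and $\lambda=\alpha/\ell$. The last level answers $+$ to every request.

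\paragraph{Accounts} Each residual will be credited to one account, and $S_k$ denotes the balance of account $k$. A \emph{main account} is indexed by a line, a level, a site, a sign and a bucket. Its \emph{anchor} $p^k$ is the prediction made when it is first credited. A \emph{spill account} is indexed by an atom, a coordinate and a bucket. The threshold $\theta>2$ is fixed below.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} In each round, observe $x_t$ and draw a hint $e$ by Lemma~\ref{lem:hint}.
\begin{enumerate}
\item \textbf{Repair.} Look for a coordinate $i$, a sign $\sigma$, and a main account $k$ of some level $\ell$ on the current line of $i$, such that
\[\sigma S_k>\theta\qquad\text{and}\qquad\sigma(e_i-p^k_i)\le-w_\ell .\]
If there are any, take the first in a fixed order. Predict $p_j=e_j$ for those $j\ne i$ with $e_j$ in an interior zone, and $p_j=p^k_j$ for all other $j$. Credit $z_i$ to $k$, and credit each other residual to its spill account.
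\item \textbf{Deposit.} Otherwise, for each $i$, go through the levels from the largest. At each level, request the site containing $e_i$ from its labeler on the current line. Stop at the first level $\ell$ that answers with a sign, and predict
\[p_i=\ell(\lfloor e_i/\ell\rfloor-1)\ \text{ for }+,\qquad p_i=\ell(\lfloor e_i/\ell\rfloor+2)\ \text{ for }-.\]
Credit $z_i$ to the main account with this line, level, site and sign, and with the bucket of $p$.
\end{enumerate}
\end{minipage}}\end{center}

A deposit with sign $\sigma$ has $\sigma(e_i-p_i)\in[\ell,2\ell]$. A given line, level and site can lead to only $O(1)$ buckets, so there are $O(Mn^d\log n)$ accounts. A repair predicts in the bucket of the anchor. Hence every account belongs to a single atom, bucket and coordinate, and
\begin{equation}\label{eq:accounts}
\Err\le\sum_k|S_k| .
\end{equation}

\paragraph{The Tests} Let $\cE$ contain the points of $\{0,1/T,\dots,1\}^d$ that are within $1/T$ of some target in every coordinate. Let $\psi(u)=\max(Ku,u/K)$. We use one test for each account, each sign $\sigma$ and each level $\ell$. It has rate $\ell/(8K^2)$ and is active when the account is credited. Its value is $(\sigma z-\psi(\sigma u))/(4K)$, where $z$ is the credited residual and $u=e_i-p_i$ in the credited coordinate.

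Given the history and the features, the prediction and the credited accounts are a function of the hint. By (R2), the hint closest to the target of $Q$ satisfies the hypothesis of Lemma~\ref{lem:hint}. Put $A=32K^3\Lambda$. For every account, sign $\sigma$ and level $\ell$, summing over the account's rounds in any time interval,
\begin{equation}\label{eq:star}
\sum_t\sigma z_t\le\sum_t\Big(\psi(\sigma u_t)+\frac{\ell}{2K}\Big)+\frac A\ell .
\end{equation}
There are $O(Mn^d\log^2n)$ tests, and $T\ell_0^2=Mn^{d+1/2}$. So $\E A=O(\log(Mn))$, and there is a number $A_0=O(\log(Mn))$, independent of $\theta$, with $\Pr[A>A_0]\le1/n$. We set $\theta=A_0/\ell_0+2$.

\begin{lemma}\label{lem:main}
The main accounts satisfy $\E\sum_k|S_k|=O(\Gamma\log^2(Mn))$.
\end{lemma}

\begin{proof}
Consider a main account $k$, with coordinate $i$ and level $\ell$, whose final balance has $\sigma S_k>\theta$. Let $t_0$ be the last round that begins with $\sigma S_k\le\theta$. This round credits $k$. It is a deposit, because a repair would start from $\sigma S_k<-\theta$ and move the balance by at most $2$.

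Apply \eqref{eq:star} from $t_0$ onward. Repairs have $\sigma u\le-\ell$, and so do deposits with sign $-\sigma$, so their terms are negative. A deposit with sign $\sigma$ contributes at most $3K\ell$. If $D_k$ counts such deposits from $t_0$ onward, then
\begin{equation}\label{eq:balance}
|S_k|\le\theta+3K\ell D_k+A/\ell .
\end{equation}

Let $e^0$ be the hint in round $t_0$, so that $|p^k_i-e^0_i|\le w_\ell+2\ell\le3w_\ell$. Any later round on this line with $\sigma(e_i-e_i^0)\le-4w_\ell$ has a repair available, and so makes no requests. Distinct sites of one labeler, at level $\ell$ or $2\ell$, are at least $4w_\ell$ apart. Two things follow.
\begin{itemize}
\item Unless $\ell$ is the last level, the $D_k$ deposits come from $\sigma$-final requests answered $\sigma$.
\item Unless $\ell=\ell_0$, the request made at level $2\ell$ in round $t_0$ is a $\sigma$-final pass.
\end{itemize}
Charge the second term of \eqref{eq:balance} to those requests, and the third term to the site of that pass. Each request is charged once, and each site of a labeler is charged by $O(1)$ accounts. By Lemma~\ref{lem:label}, a labeler of level $\ell$ that receives $s$ requests is charged at most
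\[
O\Big((A+1)\,\ell\,\Big(\frac{\ell^{-2}\sqrt n}{\alpha/\ell}+\frac\alpha\ell s\Big)\Big)
=O\Big((A+1)\Big(\frac{\sqrt n}\alpha+\alpha s\Big)\Big).
\]
Each level has $O(Mn^{d-1})$ labelers and at most $dT$ requests. By \eqref{eq:params}, the charges total $O((A+1)\Gamma\log n)$.

Three kinds of terms are uncharged. Deposits at the last level contribute $O(\alpha T)$. Each account contributes $\theta$, and each account of level $\ell_0$ contributes $A/\ell_0$. By \eqref{eq:params}, these total $O((A+A_0+1)\Gamma\log n)$. Now take expectations.
\end{proof}

A repair in one coordinate adds noise to the others. This is harmless because repairs are rare.

\begin{lemma}\label{lem:spill}
The spill accounts satisfy $\E\sum_k|S_k|=O(\Gamma\log(Mn))$.
\end{lemma}

\begin{proof}
Spill accounts are used only when $d\ge2$, and then $w_\ell=1/n$ at every level. Let $R$ be the number of repair rounds. A spilled residual has $|u|\le6\ell_0$. By \eqref{eq:star} with level $\ell_0$, the spill accounts total
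\[O(\ell_0R+Mn^dA/\ell_0)=O(\ell_0R+A\Gamma).\]

Suppose that $A\le A_0$. Divide the repairs of a main account into maximal runs with the same $\sigma$, and cut the account's history just after the last repair of each run. The piece containing a run begins with $\sigma S_k\le0$ and ends with $\sigma S_k>\theta-2\ge A/\ell_0$. Applying \eqref{eq:star} with level $\ell_0$ to this piece gives
\[
0\le3K\ell_0\cdot\#\{\text{deposits}\}-\frac1{2Kn}\cdot\#\{\text{repairs}\}.
\]
Summing over pieces and accounts gives $R=O(n\ell_0T)$. Hence $\ell_0R=O(n^2\alpha\Gamma)=O(\Gamma)$.

The event $A>A_0$ has probability at most $1/n$, and on it $\ell_0R\le\ell_0T=\sqrt n\,\Gamma$.
\end{proof}

Theorem~\ref{thm:upper} follows from \eqref{eq:accounts} and Lemmas~\ref{lem:main} and~\ref{lem:spill}.

\section{A Matching Oblivious Adversary}\label{sec:lower}

Let $\cX=\{0,1\}^{\log_2M}$. For $u\in\cX$, let $G_u=\{a\in\cX:\langle u,a\rangle\text{ is even}\}$. These $M$ groups have $M$ atoms, namely the points of $\cX$.

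\begin{theorem}\label{thm:lower}
Fix a nondegenerate task. If $n$ is large enough, $M\le n^{1/25}$ and $T\ge n^{3d+3}$, then for these groups every learner has $\E[\Err]\ge c\,\Gamma/\log^2n$ against some oblivious adversary.
\end{theorem}

\subsection{An Outline of Our Approach}
\begin{enumerate}
\item We construct a random sequence of $s$ sites. From each one, the rest of the sequence stays to the right with probability at least $\rho$, and stays to the left with probability at least $\rho$, where $\rho^2s\approx\sqrt n$.
\item The adversary holds the target on a bucket boundary at each site in turn. The noise in the two adjacent buckets can never be cancelled if the future stays on the appropriate side. A linear test turns this into a bound on the error.
\item Different atoms use independent sequences. Their surviving noise lies mostly in different buckets, so the parity groups detect all of it.
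\end{enumerate}

\subsection{A Self-Repelling Walk}

\begin{lemma}\label{lem:walk}
For every large multiple $m$ of $3$ there are $\rho>0$ and an integer $s$ with
\[
\rho\ge c\,m^{-1/2+1/25},\qquad c\sqrt m/\log^2m\le\rho^2s\le\sqrt m,
\]
and a random sequence $r_1,\dots,r_s\in[m]$ adapted to a filtration $(\cF_k)$, with the following property. Each index $k$ is declared \emph{live} or not, in an $\cF_k$-measurable way. All indices are live with probability at least $1/16$, and whenever $k$ is live,
\[
\Pr[r_l>r_k\ \forall l>k\mid\cF_k]\ge\rho,\qquad\Pr[r_l<r_k\ \forall l>k\mid\cF_k]\ge\rho .
\]
\end{lemma}

\begin{proof}
Write $m=3R$. A state consists of a position $r\in[m]$, a direction $\eta\in\{\pm\}$, and spins $\omega\in\{\pm\}^m$. A step has two parts. First, if $\omega_r=\eta$, both are replaced by one fresh uniform sign. Then the walker moves to $r+\eta$; if that is outside $[m]$, it stays and reverses $\eta$. Each part is a mixture of permutations of the states, so the uniform distribution is stationary and all states are recurrent. Before each step, the walk is stopped with probability $\delta=R^{-3/2}$.

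\emph{Excursions.} Let $R<r\le2R$. Consider an unstopped excursion that leaves $r$ to the right and ends on returning to $r$. Let $N_j$ count its arrivals at $r+j$ from the left, so $N_1=1$. Follow one such arrival until the walker leaves $r+j$ to the left.
\begin{itemize}
\item If the spin is $+$, a fresh sign is drawn at once. The walker visits the right $0$ or $1$ times, according as that sign is $-$ or $+$.
\item If the spin is $-$, the walker visits the right once and draws a fresh sign on its return. It makes a second visit exactly if that sign is $+$.
\end{itemize}
In both cases one fresh sign is used, it becomes the spin, and the number of visits to the right is $1+(\text{new spin}-\text{old spin})/2$. Summing over arrivals, as long as $N_j>0$,
\[
N_{j+1}=N_j+(\omega'_j-\omega_{r+j})/2 ,
\]
where $\omega'_j$ is the $N_j$-th fresh sign at $r+j$. Sample an independent list of fresh signs for each site in advance. Then $N_j$ depends only on the sites before $r+j$. So under uniform spins, $N_1,\dots,N_R$ is a random walk absorbed at $0$, which steps by $+1$ and by $-1$ with probability $1/4$ each.

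The excursion lasts at least $Z=\sum_{j\le R}N_j$ steps. Thus the walk stops during the excursion with probability at least
\[O^+=\E[\,1-(1-\delta)^Z\mid\omega\,].\]
Define $O^-$ in the same way on the left. The two variables depend on disjoint sets of spins, so under uniform spins they are independent and identically distributed.

\emph{The law of $O^+$.} Let $\Theta=\sum_{j<R}1/j\ge\ln R$, and let $\mathcal A$ be the event that $\sum_{j<R}\omega_{r+j}/\sqrt j\le-0.3\,\Theta$. Hoeffding's inequality gives $\Pr[\mathcal A]\le R^{-1/25}$. We claim that
\begin{equation}\label{eq:OA}
\E[O^+\ind_{\mathcal A}]\ge c/\sqrt R .
\end{equation}
Let $\Pr^*$ be the probability measure with density $N_R$. Since $N_j$ is a martingale,
\[
\E^*[N_j^2]=\E[N_j^3]=1+\tfrac32(j-1),\qquad \E^*[1/N_j]=\Pr[N_j>0]\le C/\sqrt j .
\]
Also, given the spins and lists at the earlier sites, $\omega_{r+j}$ has mean $-1/(2N_j)$ under $\Pr^*$. Consider three events under $\Pr^*$.
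\begin{itemize}
\item With probability at least $1/4$, $\sum_{j<R}N_j^2/j^2\le2\Theta$. Jensen's inequality with weights $1/j$ then gives $\sum_{j<R}1/(2N_j\sqrt j)\ge\Theta/\sqrt8>0.35\,\Theta$.
\item With probability $1-o(1)$, $\sum_{j<R}(\omega_{r+j}+1/(2N_j))/\sqrt j\le0.05\,\Theta$. This sum is a martingale with variance at most $\Theta$.
\item With probability at least $0.9$, both $N_R$ and $\sum_{j\le R}1/N_j$ are at most $C\sqrt R$, for a suitable $C$. Then $Z\ge R^{3/2}/C$ by Cauchy--Schwarz.
\end{itemize}
All three hold with probability at least $0.1$, and the first two imply $\mathcal A$. This proves \eqref{eq:OA}, because $\E[O^+\ind_{\mathcal A}]\ge\E^*[(1-(1-\delta)^Z)\ind_{\mathcal A}/N_R]$.

With $c$ as in \eqref{eq:OA}, put $u_0=\frac c2R^{-1/2+1/25}$. Then
\[\int_{u_0}^1\Pr[O^+\ge u]\,du\ge\E[O^+\ind_{\mathcal A}]-u_0\Pr[\mathcal A]\ge\frac c{2\sqrt R}.\]
So some $u\in[u_0,1]$ has $u\Pr[O^+\ge u]\ge c'/(\sqrt R\log R)$. Set $\rho=u/2$.

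\emph{Selecting steps.} Call a step \emph{good} if it is taken from a state with $R<r\le2R$, $\omega_r=\eta$ and $O^+,O^-\ge u$. A good step goes each way with probability $1/2$. So for each side, with probability at least $\rho$ the walk stays strictly on that side until it stops.

Let $S$ count the good steps, and let $\mu$ be the maximum of $\E S$ over initial states. Starting from the uniform distribution and using independence,
\[
\mu\ge\frac{1-\delta}\delta\cdot\frac16\Pr[O^+\ge u]^2\ge\frac{c\sqrt m}{\rho^2\log^2m}\ge1 .
\]
Start from a maximizing state. By the Markov property, $\E S^2\le2\mu(1+\mu)\le4\mu^2$. The Paley--Zygmund inequality then gives $\Pr[S\ge\mu/2]\ge1/16$.

Let $s=\min(\lceil\mu/2\rceil,\lfloor\sqrt m/\rho^2\rfloor)$. If there is a $k$-th good step, then $k$ is live, $r_k$ is its position, and $\cF_k$ is the history just before its fresh sign. Otherwise $r_k$ is the final position and $\cF_k$ is the whole history.
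\end{proof}

\subsection{From Walks to Calibration Error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a learner, and let $\cV$ be the supremum of its expected error over oblivious adversaries. Write $V^{a,b}$ for the totals of atom $a$. Fourier inversion expresses $V^{a,b}$ as an average over $u$ of $\pm(2V^{G_u,b}-V^{G_0,b})$. Therefore
\begin{equation}\label{eq:fourier}
\sum_b\max_a\|V^{a,b}\|_1\le3\,\Err .
\end{equation}

\emph{The adversary.} Choose $m=\Theta(n)$, a multiple of $3$, and an integer $j_0$ such that $[j_0/n,(j_0+6m)/n]\subseteq I_1$. Choose $H=\Theta(n^{d-1})$ points of the box $I_2\times\dots\times I_d$ whose coordinates are even multiples of $1/n$; for $d=1$, take $H=1$. Take $\rho$ and $s$ from Lemma~\ref{lem:walk}, and put $\tau=\lfloor T/(MsH)\rfloor$.

An \emph{epoch} is a stretch of rounds with a fixed atom and a fixed distribution $Q_e$, where $e$ is a corner of the bucket grid. An arbitrary initial epoch uses up $T-MsH\tau$ rounds. The atoms then appear one after another.

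Each atom draws its own sequence $r_1,\dots,r_s$, a uniform shift $\zeta\in\{0,\dots,m-1\}$, and uniform jitters $\nu_1,\dots,\nu_s\in\{-1,0,1\}$, all independently. Its $k$-th \emph{block} has \emph{center} $c_k=(j_0+3(r_k+\zeta))/n$ and consists of $H$ epochs of $\tau$ rounds. Their targets have first coordinate $c_k+\nu_k/n$, and their other coordinates run through the $H$ chosen points.

For live $k$, use extra independent randomness to thin the two events of Lemma~\ref{lem:walk} to subevents $E_k^+$ (right) and $E_k^-$ (left), each of conditional probability exactly $\rho$. For other $k$, these events are empty. We call all of this randomness the \emph{script}. Given the script, the adversary is oblivious, so $\E[\Err\mid\text{script}]\le\cV$.

\emph{Far predictions are rare.} Call a round \emph{far} if the closure of the predicted bucket does not contain the target. Fix the script and an epoch, with atom $a$ and target $e$. Let $\sigma_{b,i}=+$ if the $i$-th interval of bucket $b$ lies to the left of $e_i$, and $\sigma_{b,i}=-$ otherwise. Let $\Pi=\sum_{b,i}(\sigma_{b,i}V^{a,b}_i)_+$, evaluated on the running totals.

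If this epoch were continued until round $T$, then $\Pi$ would be a submartingale by (R2). That continuation is also an oblivious adversary. So \eqref{eq:fourier} gives $\E\Pi\le3\cV$ at the end of the actual epoch.

Since $\sigma V=2(\sigma V)_+-|V|$, the increase of $\sum_{b,i}\sigma_{b,i}V_i^{a,b}$ over the epoch is at most $2\Pi$ minus the increase of $\sum_{a',b}\|V^{a',b}\|_1$. The subtracted terms telescope over the epochs to a nonnegative number. By (R2), every round contributes a nonnegative amount to the first increase in expectation, and a far round contributes at least $1/(Kn)$. There are at most $2MsH$ epochs, so
\begin{equation}\label{eq:far}
\E[\#\text{far rounds}]\le12Kn\,MsH\,\cV .
\end{equation}

\emph{A linear test.} Fix an atom $a$ and a block $k$. Let $b$ be a bucket whose first interval has $c_k$ as an endpoint, and whose closure contains the target $e$ of an epoch of this block. This epoch is unique. Put $\sigma=+$ if $e_1$ is the right endpoint of that interval, and $\sigma=-$ if it is the left endpoint.

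Let $W$ be the sum of $z_1(e_1,y_t)$ over the epoch, stopped once its absolute value exceeds $2\sqrt\tau$. Define
\[
g=\frac12+\frac{\sigma W}{6\sqrt\tau}\in[0,1],\qquad U_{a,k}(b)=\sigma\,g\,\ind[E_k^\sigma].
\]
For all other buckets, $U_{a,k}(b)=0$. Let $\Sigma=\sum_{a,k,b}U_{a,k}(b)V_1^{a,b}$.

We first bound $\E\Sigma$ from above. Call block $k$ \emph{marked} if $E_k^+\cup E_k^-$ occurs. An atom has at most one marked block with a given center. Because of the shift, it has one with probability at most $2\rho s/m\le2/(\rho\sqrt m)=O(1/M)$. The atoms are independent and there are at most $2m$ centers. So the largest number of marked blocks sharing a center has expectation $O(\log n)$. This number is a function of the script, and \eqref{eq:fourier} gives
\begin{equation}\label{eq:testupper}
\E\Sigma\le C\,\cV\log n .
\end{equation}

For a lower bound, consider the contribution to $U_{a,k}(b)V_1^{a,b}$ of a round $t$ with $x_t=a$ and $p_t\in b$.

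Suppose first that $t$ precedes block $k$. Condition on $\cF_k$, the shift, and the transcript before the block. If $b$ can be tested, then the jitter puts the target at each end of its first interval with probability $1/3$. Given the script, $g$ has mean $1/2$, and $E_k^+$ and $E_k^-$ are equally likely. So $U_{a,k}(b)$ has conditional mean zero, and the round contributes zero in expectation.

Now suppose that $t$ is in or after block $k$. Condition on the script, the earlier rounds and $p_t$. On $E_k^\sigma$, the current target is on side $\sigma$ of $b$, so $\sigma\E z_1(p_{t,1},y_t)\ge0$. The variable $g$ is the final value of a $[0,1]$-valued martingale, which moves only during its own epoch. So the expected contribution is nonnegative. If $t$ lies in that epoch and $W$ has not yet stopped, then (R3) shows that it is at least $\ind[E_k^\sigma]\,v/(6\sqrt\tau)$.

In a live block, $E_k^\sigma$ has probability $\rho$ given the jitter and the transcript so far. If $\nu_k=0$, then every bucket whose closure contains the target is tested. A block is live with $\nu_k=0$ with probability at least $1/48$. By Kolmogorov's inequality, $W$ then runs through a whole epoch without stopping with probability at least $3/4$. With \eqref{eq:far}, this gives
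\begin{equation}\label{eq:testlower}
\E\Sigma\ge\frac{\rho v}{6\sqrt\tau}\Big(\frac{MsH\tau}{64}-12Kn\,MsH\,\cV\Big).
\end{equation}

\emph{Conclusion.} Lemma~\ref{lem:walk} and $M\le n^{1/25}$ give $\rho^2(Ms)^3=(\rho^2s)^3M^3/\rho^4=O(n^{7/2})$. They also give $MsH\le T$, so $\tau\ge T/(2MsH)$. Hence
\[
\frac{(\rho n\,MsH)^2}\tau=O\Big(\frac{n^{3d+5/2}}T\Big)=O(1),
\]
and the subtracted term in \eqref{eq:testlower} is $O(\cV)$. Comparing \eqref{eq:testlower} with \eqref{eq:testupper},
\[
C\,\cV\log n\ge\rho MsH\sqrt\tau\ge c\sqrt{\rho^2s\cdot MHT}\ge c'\,\Gamma/\log n .\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Removing the Buckets}

For $d=1$, Theorem~\ref{thm:upper} allows $n$ to be large enough to say something about unbucketed calibration, where only equal predictions are pooled.

\begin{corollary}
For every one-dimensional task and every collection of groups with at most $M\le T$ atoms, some learner guarantees
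\[
\E\Big[\max_{G\in\cG}\sum_p\Big|\sum_{t:\,x_t\in G,\ p_t=p}z_1(p,y_t)\Big|\Big]=O\big(M^{2/5}T^{3/5}\log^2(2T)\big)
\]
if the task is mean prediction, and in particular for binary outcomes. For every one-dimensional task, the same bound holds for the binned error whenever $2\le n\le\lceil(T/M)^{2/5}\rceil$.
\end{corollary}

\begin{proof}
If $T/M$ is bounded by a constant, the trivial bound $T$ suffices. Otherwise every $n\le\lceil(T/M)^{2/5}\rceil$ satisfies $T\ge4Mn^{3/2}$, and Theorem~\ref{thm:upper} gives the binned bound. For means, take the largest such $n$ and report the midpoint of the predicted bucket. This adds at most $T/(2n)$ to the error.
\end{proof}

The exponent $3/5$ is below the bound $0.60791$ of \cite{Noarov}. We do not claim that it is optimal: it uses more buckets than Theorem~\ref{thm:lower} covers.

\end{document}
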